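\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\Reg}{Reg}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Rin{R^{\mathrm{in}}}
\def\Rbl{R^{\mathrm{bl}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Regret of Contextual Pricing\\ with Corrupted Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $T$ products, described by vectors in $\R^d$, to a buyer with an unknown linear valuation. Up to $C$ of the purchase decisions are misreported. Earlier work gives regret $O(Cd\log\log T)$ and rules out $O(C+d\log\log T)$, leaving the true rate open.

We determine this rate for all sufficiently long horizons, up to constant factors and an additive term that depends only on $d$. First, if the adversary sees the price before deciding to corrupt, the minimax regret is
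\[ \Theta\Big(d(C+1)\Big(1+\frac{\log\log T}{\log(C+2)}\Big)\Big). \]
Second, if the adversary must decide before the price is drawn, it is $\Theta(C+d\log\log T)$. The proofs adapt Zhang and Chaudhuri's tradeoff between mistakes and abstentions under label corruption. A lost sale plays the role of a mistake, and a slightly underpriced sale that of an abstention.
\end{abstract}

\section{Introduction}

A seller who learns from posted prices faces two very different costs. A price slightly below the buyer's value loses a little revenue, while a price slightly above it loses the sale. Good algorithms therefore take care to be refused only rarely. This makes them fragile: one refusal by an erratic buyer can depress prices for the rest of time.

Without such errors the problem is well understood. Kleinberg and Leighton~\cite{KL03} showed that the regret over $T$ rounds is $\Theta(\log\log T)$ for a single product. For linear valuations in dimension $d$, Liu, Paes Leme and Schneider~\cite{LPS21} obtained $O(d\log\log T+d\log d)$. When $C$ rounds may be corrupted, Gupta, Guruganesh, Paes Leme and Schneider~\cite{GGPS25} gave regret $O(Cd\log\log T)$, and a lower bound excluding $O(C+d\log\log T)$. For a single product, Kalupahana et al.~\cite{KSCM26} gave $O(C+\log T)$.

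Two questions remain. The first is where the true rate lies between the sum and the product. The second is whether the obstacle to an additive bound persists when the adversary can neither see nor predict the price it is about to corrupt.

To answer them we use an idea from online classification. Zhang and Chaudhuri~\cite{ZC16} keep separate budgets for mistakes and abstentions, and compare the two by counting paths in a tree. They find that $l$ corrupted labels can force $l$ mistakes, however many abstentions are allowed. Beyond that point, mistakes are as useful as ever: with $k\geq l$ of them, the number of abstentions for a finite class $\mathcal H$ scales as $|\mathcal H|^{1/(k+1-l)}$. In pricing, this suggests the following picture. Confirming an estimate of the value takes about $C$ refusals. A seller who must pay these anyway should spend $C$ more on searching, and so multiply the number of known digits by $C$ where the classical method doubles it.

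We show that this picture is exact. Against an adversary who sees the price, the regret is of order $d(C+1)$ for each of about $1+\log\log T/\log(C+2)$ levels of accuracy. The lower bound holds for randomized sellers. The upper bound rests on a cutting-plane method in dimension $d+1$, in which a false answer shrinks the target towards the origin but never removes it.

We then turn to an adversary who selects the corrupted rounds before the price is drawn. The same algorithm, exploring at random times, has regret $O(C+d\log\log T)$ plus a term depending only on $d$. For a single product, this improves $O(C+\log T)$ to the optimal $O(C+\log\log T)$.

\section{The Setting}

The adversary fixes $\theta^*\in\R^d$ with $\|\theta^*\|\leq1$. In round $t=1,\dots,T$ it chooses a context $x_t$, possibly depending on the past, such that $\|x_t\|\leq 1$ and the \emph{value} $v_t=\ip{\theta^*}{x_t}$ is nonnegative. The seller sees $x_t$ and posts a price $p_t\geq0$, possibly at random. It then receives a report, either \emph{sale} or \emph{refusal}. In an uncorrupted round, the report is a sale exactly when $p_t\leq v_t$. The regret is
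\[ \sum_{t=1}^T \big(v_t-p_t\,I(p_t\leq v_t)\big). \]
Each summand lies in $[0,1]$. The seller knows $d$, $T$ and a bound $C\geq 0$ on the number of corrupted rounds.

\paragraph{Basic Notations.} Norms are Euclidean, $I(\cdot)$ is the indicator, and $T\geq16$. Implied constants are absolute. We write
\[ D=d+1,\qquad \Psi=d(C+1)\Big(1+\frac{\ln\ln T}{\ln(C+2)}\Big). \]
An instruction to post a negative price means posting $0$. The true report is a sale in either case.

\paragraph{The Informed Adversary.} This adversary sees $p_t$ and may then flip the report. A round is corrupted if its report is flipped. The minimax expected regret is denoted by $\Rin$.

\paragraph{The Blind Adversary.} This adversary knows the past and the seller's algorithm, but must decide whether round $t$ is corrupted before $p_t$ is drawn. In a corrupted round it may then give any report. The minimax expected regret is denoted by $\Rbl$. Clearly $\Rbl\leq\Rin$. Against a deterministic seller, the two adversaries are equally strong.

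\section{Learning Values with Two Budgets}
\label{sec:learner}

We first set prices aside and study a learner that locates values to a fixed accuracy.

\subsection{Background: Mistakes, Abstentions and Corrupted Labels}

In the model of~\cite{SZB10,ZC16}, a classifier has a $(k,m)$ guarantee if it errs at most $k$ times, and errs or abstains at most $m$ times. The analysis in~\cite{ZC16} weighs two counts against each other. An adversary who can prolong the game to $m$ rounds needs $\binom{m}{\leq k+1}$ realizable paths in a tree of depth $m$. A finite class $\mathcal H$ with $l$ corrupted labels supplies at most $|\mathcal H|\binom{m}{\leq l}$. Roughly, one mistake and one corruption are each worth a factor of $m$.

We need the same exchange rate, but there is a new difficulty. An abstaining classifier is told the label, whereas a seller who underprices is not told by how much. Our learner must therefore certify the value from above as well as from below.

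\subsection{The Cone Learner}

Given a context $x$ with value $v$, a \emph{value learner} with accuracy $\epsilon$ does one of two things. It may declare itself \emph{sure} and output a \emph{floor} $b$, which is \emph{valid} if $b\leq v\leq b+\epsilon$. Otherwise it outputs a \emph{query} $p$, meaning ``is $v\geq p$?''. A query may be left unanswered. The learner's state changes only when it receives an answer.

\begin{definition}
A value learner has \emph{budget $(k,m)$ under $l$ lies} if, in every run with at most $l$ false answers, all its floors are valid, at most $k$ answers are ``no'', and there are fewer than $m$ answers in total.
\end{definition}

Algorithm~\ref{alg:cone} represents a parameter $\theta$ by the ray through $(1,\theta)\in\R^D$. The length of the part of the ray inside a convex body $B$ serves as the weight of $\theta$. A contradicting answer can shorten this part by a factor $\beta$, and no more. Points of $\R^D$ are written $z=(z_0,z')$.

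\begin{algorithm}[h]
\caption{The cone learner}
\label{alg:cone}
Input: $\epsilon\in(0,1]$, $\alpha\in(0,\frac14]$ and an integer $l\geq0$. Set
\[ \beta=\frac{\alpha}{2D},\quad
\Lambda=D\Big((2l+1)\ln\frac1\beta+\ln\frac4\epsilon\Big),\quad
k=\frac{2\Lambda}{\ln(1/\alpha)},\quad m=\Big\lfloor\frac{2\Lambda}{\alpha}\Big\rfloor+1. \]
Start with $B=\{s(1,\theta):0\leq s\leq1,\ \|\theta\|\leq2\}$. On context $x$:
\begin{enumerate}
\item Let $V=\{\ip{\theta}{x}:\beta^l(1,\theta)\in B\}$. If $V$ is empty, or $m$ answers have been received, be sure with floor $0$.
\item Otherwise, if $\max V-\min V\leq\epsilon$, be sure with floor $\min V$.
\item Otherwise, output a query $p$ such that $a(z)=\ip{z'}{x}-pz_0$ is negative on exactly an $\alpha$ fraction of the volume of $B$. Let $h=\max_{z\in B}|a(z)|$.
\item If the answer is ``yes'', set $B\gets B\cap\{a\geq-\beta h\}$. If it is ``no'', set $B\gets B\cap\{a\leq\beta h\}$.
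\end{enumerate}
\end{algorithm}

\begin{lemma}[Budget of the Cone Learner]
\label{lem:cone}
Algorithm~\ref{alg:cone} is well defined and has budget $(k,m)$ under $l$ lies. In every run, it receives at most $m$ answers and is always sure after the $m$-th.
\end{lemma}

When $\alpha\leq1/D$, the accuracy can be as fine as $\alpha^{\Theta(l+1)}$ while $k$ remains $O(d(l+1))$. This is the counterpart of the exponent $1/(k+1-l)$ in~\cite{ZC16}.

\section{From Budgets to Regret}
\label{sec:seller}

\subsection{A Cascade of Learners}

The seller runs cone learners $L_1,\dots,L_J$ of increasing accuracy. Learner $L_j$ has inputs $\epsilon_j,\alpha_j,l_j$ and derived quantities $\Lambda_j,k_j,m_j$. We always take $J$ to be the first index with $\epsilon_J\leq1/T$. The floor of $L_{j-1}$ keeps the ``yes'' answers of $L_j$ cheap.

For $L_1$, a weighted majority vote supplies a tentative floor. Fix $\rho\in(0,\frac14]$ and a $\rho$-net $\mathcal N$ of the unit ball with $|\mathcal N|\leq(3/\rho)^d$. Every point of $\mathcal N$ starts with weight $1$. Algorithm~\ref{alg:seller} also takes probabilities $q_1,\dots,q_J\in(0,1]$.

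\begin{algorithm}[h]
\caption{One round of the seller, on context $x$}
\label{alg:seller}
\begin{enumerate}
\item The \emph{level} of the round is $j=1+\max\{i:L_i\text{ is sure on }x\}$, with $\max\emptyset=0$. If $j\geq2$, let $b$ be the floor of $L_{j-1}$.
\item If $j=1$, let $\hat v$ be a weighted median of $\ip{\theta}{x}$ over $\theta\in\mathcal N$, and let $b=\hat v-2\rho$. With probability $\rho$ each, run one of the following two \emph{tests} and end the round.
\begin{itemize}
\item Post $\hat v+2\rho$. On a reported sale, halve the weight of every $\theta$ with $\ip{\theta}{x}\leq\hat v$.
\item Post $\hat v-2\rho$. On a reported refusal, halve the weight of every $\theta$ with $\ip{\theta}{x}\geq\hat v$.
\end{itemize}
\item If $j=J+1$, post $b$ and end the round. If $j\leq J$, do the same with probability $1-q_j$.
\item Otherwise the round is a \emph{probe}. Let $p$ be the query of $L_j$.
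\begin{itemize}
\item If $p\geq b$, or if $j\geq2$ and level $j$ has had more than $l_j$ alarms, post $p$. Answer ``yes'' to $L_j$ on a reported sale and ``no'' on a reported refusal.
\item Otherwise post $b$. On a reported sale, answer ``yes''. On a reported refusal, give no answer and record an \emph{alarm} at level $j$.
\end{itemize}
\end{enumerate}
\end{algorithm}

\subsection{The Regret of a Single Level}

Let $n_j$ be the number of rounds of level $j$, and $\Reg_j$ their total regret. Let $Z_0$ count the corrupted tests. For $1\leq j\leq J$, let $Z_j$ count the corrupted probes of level $j$, and say that $L_j$ \emph{fails} if $Z_j>l_j$. A false answer can arise only in a corrupted probe. Hence a learner that does not fail keeps its budget, whatever happens to the others.

\begin{lemma}
\label{lem:level}
Let $2\leq j\leq J$. If neither $L_{j-1}$ nor $L_j$ fails, then $\Reg_j\leq k_j+l_j+\epsilon_{j-1}n_j$. Without any condition,
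\[ \E n_j^2\leq 2(m_j+l_j+1)^2/q_j^2. \]
\end{lemma}

\begin{lemma}
\label{lem:first}
Let $N_1$ be the number of ``no'' answers given to $L_1$. Against either adversary,
\[ \E\Reg_1\leq\frac{4d\ln(3/\rho)+5\E Z_0}{\rho}+\frac{12\rho\,(m_1+\E Z_1)}{q_1}+\E N_1+\E Z_1. \]
\end{lemma}

\section{The Minimax Regret}
\label{sec:minimax}

\subsection{Lower Bounds}

The next lemma shows that protection against $C$ corruptions is costly even when none occur.

\begin{lemma}
\label{lem:lower}
Let $R\geq C+1$, and suppose a randomized seller has expected regret at most $R$ against every informed adversary. Put $t_0=\lceil512\sqrt d\,R\rceil$ and $t_{i+1}=t_i^{C+3}$. If $t_r\leq T/d$ for an integer $r\geq0$, then on some instance with no corruptions the seller has expected regret at least $d(C+1)(r+1)/20$.
\end{lemma}

By time $t$, the seller must have been refused $C+1$ times within distance $O(R/t)$ of the value, since otherwise all these refusals could be lies. A count of paths shows that, unless early refusals are numerous, they are too far from the value to serve at much later times. The seller must therefore pay for them again.

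\begin{theorem}
\label{thm:lower}
There is an absolute constant $A$ such that, whenever $\ln T\geq A(\ln^2D+\ln(C+2))$,
\[ \Rin=\Omega(\Psi)\qquad\text{and}\qquad\Rbl=\Omega(C+d\ln\ln T). \]
For all parameters, $\Rbl\geq\min\{C+1,T\}/4$.
\end{theorem}

\subsection{Upper Bounds}

Against the informed adversary, every learner tolerates $C$ lies, and each level raises the accuracy to the power $C+2$.

\begin{theorem}
\label{thm:informed}
$\Rin=O(\Psi+d^{3/2})$. Moreover, a deterministic seller achieves regret $O(\Psi+(C+1)d\ln D)$.
\end{theorem}

A blind adversary is unlikely to hit probes that are rare, so all learners but the first need only tolerate a constant number of lies. If one of them does fail, the next one takes over soon enough to limit the damage.

\begin{theorem}
\label{thm:blind}
$\Rbl=O(C+d\ln\ln T+d^2\ln^4D)$.
\end{theorem}

Thus both bounds of Theorem~\ref{thm:lower} are tight up to an additive function of $d$. We do not determine the best such function. We also make no claim about running time: the algorithms use exact volumes, and the randomized ones use a net of exponential size.

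\subsection{Case Study: A Single Product}

For $d=1$ the additive terms and the restriction on the horizon disappear. The lower bounds use only the context $x=1$, so they apply to the problem without contexts.

\begin{corollary}
\label{cor:single}
Let $d=1$ and $C\leq T$.
\begin{enumerate}
\item[(a)] $\Rin=\Theta\big((C+1)(1+\ln\ln T/\ln(C+2))\big)$, and a deterministic seller attains this rate.
\item[(b)] $\Rbl=\Theta(C+\ln\ln T)$.
\item[(c)] For every $\gamma\in(0,1]$, $\Rin=O((C+(\ln T)^\gamma)/\gamma)$. Conversely, if $\kappa\geq1$ and $\Rin\leq \kappa C+f(T)$ for all $C\leq T$, then $f(T)\geq(\ln T)^{\Omega(1/\kappa)}$ for all large $T$.
\end{enumerate}
\end{corollary}

\section{Related Work}

Sayedi, Zadimoghaddam and Blum~\cite{SZB10} introduced the tradeoff between mistakes and abstentions and related it to egg dropping. Zhang and Chaudhuri~\cite{ZC16} characterized it by trees with two kinds of edges and extended it to corrupted labels. From them we take the two budgets, the exchange rate between mistakes and lies, and the counting of paths by their expensive edges. Recent work studies such tradeoffs under adversarial injections~\cite{BEGNY26}, where the corruption affects the examples.

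In pricing, doubly exponential scales and lopsided searches go back to~\cite{KL03}. They were brought to the contextual problem in~\cite{PS18}. The use of one volume potential per scale, with deliberately unbalanced cuts, is due to~\cite{LPS21}. Our learner adds the lift to a cone, which lets a single convex body absorb lies.

Krishnamurthy et al.~\cite{KLPS21} introduced corruptions to contextual search. Paes Leme, Podimata and Schneider~\cite{PPS22} obtained bounds additive in $C$ for losses that treat both directions of error alike. The results closest to ours are the pricing bounds of~\cite{GGPS25} and~\cite{KSCM26}.\footnote{The results of the pricing papers are quoted from memory and have not been rechecked against their texts. No proof below relies on them.} Theorem~\ref{thm:informed} improves the coefficient of $\log\log T$ in the former by a factor of order $\log C$, and Theorem~\ref{thm:lower} shows that no further improvement is possible. Corollary~\ref{cor:single} improves the bound for known $C$ in the latter, against either adversary. Both~\cite{KLPS21} and~\cite{KSCM26} also treat unknown $C$, which we do not.

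Several other ingredients are borrowed. Weighting candidates by the number of lies they imply is standard in searching with errors~\cite{RMKWS80}. The vote at level $1$ is weighted majority~\cite{LW94}, used with medians as in~\cite{PPS22}. Protecting a learner by running it with small probability is an idea of Lykouris, Mirrokni and Paes Leme~\cite{LMP18}, also used in~\cite{KLPS21}.

\appendix

\section{Proofs from Section~\ref{sec:learner}}

We use Brunn's concavity theorem in the following form. If $z$ is uniform in a convex body in $\R^D$, $D\geq2$, and $a$ is a nonzero linear functional, then $a(z)$ has a density $g$ such that $g^{1/(D-1)}$ is concave on its support.

\begin{lemma}
\label{lem:slab}
Let $B\subset\R^D$ be a convex body containing $0$, let $a$ be a nonzero linear functional, and let $h=\max_B|a|$. For any interval of length $\beta h$, the points of $B$ that $a$ maps into it make up at most a $D\beta$ fraction of the volume.
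\end{lemma}

\begin{proof}
The support of $g$ contains $0$ and one of $\pm h$, so its length is at least $h$. By concavity, $g^{1/(D-1)}$ dominates the piecewise linear function with the same peak that falls to zero at the ends of the support. Integrating the $(D-1)$-th power gives $1\geq h\max g/D$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Suppose $B$ is a convex body containing $0$, and let $B'$ be the result of an update. Then $\beta B\subseteq B$ and $|a|\leq\beta h$ on $\beta B$. So, whatever the answer,
\begin{equation}
\label{eq:shrink}
\beta B\subseteq B'.
\end{equation}
In particular, $B$ always remains a convex body containing $0$. In step 3 we have $x\neq0$. Hence $\ip{z'}{x}/z_0$ has no atoms when $z$ is uniform in $B$, and $p$ exists. The last sentence of the lemma follows from step 1.

\paragraph{The target survives.} Let $\delta=\beta^{l+1}\epsilon/2$ and
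\[ Q=\{s(1,\theta):0\leq s\leq1,\ \|\theta-\theta^*\|\leq\delta\}. \]
We claim that $\beta^cQ\subseteq B$ whenever $c$ false answers have been received. This holds initially, and by~\eqref{eq:shrink} a false answer preserves it.

Consider a true answer. A query is made only if $V$ has two points more than $\epsilon$ apart. One of them is at least $\epsilon/2$ from $p$, so $h\geq\beta^l\epsilon/2$ and $\beta h\geq\delta$. If the answer is ``no'', then $\ip{\theta^*}{x}<p$, so $a\leq\delta$ on $Q$. If it is ``yes'', then $a\geq-\delta$ on $Q$. In both cases the cut removes no point of $Q\supseteq\beta^cQ$. This proves the claim.

Now assume $c\leq l$ throughout. Then $\beta^l(1,\theta^*)\in B$, so the value belongs to $V$, and every floor from step 2 is valid. Also, writing $B_0$ for the initial body,
\begin{equation}
\label{eq:volume}
\frac{\Vol B}{\Vol B_0}\geq\beta^{lD}\Big(\frac\delta2\Big)^d\geq e^{-\Lambda}.
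\end{equation}

\paragraph{The volume decreases.} By Lemma~\ref{lem:slab} and $D\beta=\alpha/2$, a ``yes'' multiplies the volume by at most $1-\alpha/2$, and a ``no'' by at most $3\alpha/2$. Since $\alpha\leq1/4$, both factors are at most $e^{-\alpha/2}$, and the second is at most $\sqrt\alpha$. By~\eqref{eq:volume}, there are at most $2\Lambda/\alpha<m$ answers, of which at most $k$ are ``no''. In particular, step 1 never outputs a floor.
\end{proof}

\section{Proofs from Section~\ref{sec:seller}}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Suppose neither learner fails. In every round of level $j$ we then have $b\leq v\leq b+\epsilon_{j-1}$. An alarm is a reported refusal at price $b$, so it is a corrupted probe. There are thus at most $l_j$ alarms, and every price posted at this level is at least $b$.

A round whose price is at most $v$ has regret at most $\epsilon_{j-1}$. A round whose price exceeds $v$ is a probe that posts the query. It either gives $L_j$ the answer ``no'' or is corrupted, so there are at most $k_j+l_j$ such rounds. This proves the first bound.

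In any run, level $j$ has at most $l_j+1$ alarms, and every other probe gives an answer. So after at most $M=m_j+l_j+1$ probes, $L_j$ is always sure and level $j$ no longer occurs. Each round of level $j$ is a probe according to a fresh coin of bias $q_j$. Hence $n_j$ is at most the number of tosses needed for $M$ heads. The second moment of that number is $(M^2+M(1-q_j))/q_j^2\leq2M^2/q_j^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Call a round of level $1$ \emph{accurate} if $|v-\hat v|\leq2\rho$. This is decided before the seller tosses that round's coins. Let $W$ count the inaccurate rounds of level $1$.

\paragraph{Inaccurate rounds.} Choose $\theta^\circ\in\mathcal N$ within distance $\rho$ of $\theta^*$. A true sale at $\hat v+2\rho$ implies $\ip{\theta^\circ}{x}>\hat v$. A true refusal at $\hat v-2\rho$ implies $\ip{\theta^\circ}{x}<\hat v$. So $\theta^\circ$ loses weight only in corrupted tests.

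Each halving step multiplies the total weight by at most $3/4$. If there are $U$ such steps, then $2^{-Z_0}\leq|\mathcal N|(3/4)^U$, and so $U\leq4(\ln|\mathcal N|+Z_0)$. In an inaccurate round, the test on the side of $v$ is run with probability $\rho$. That test either causes a halving step or is corrupted. Therefore
\[ \rho\,\E W\leq\E U+\E Z_0\leq4d\ln(3/\rho)+5\E Z_0. \]
We charge regret $1$ for each inaccurate round.

\paragraph{Accurate rounds.} Here $b\leq v\leq b+4\rho$. The round is a probe with probability $(1-2\rho)q_1\geq q_1/2$. Such a probe either gives an answer or raises an alarm, and in the latter case it is corrupted. Hence
\[ \E[n_1-W]\leq2(m_1+\E Z_1)/q_1. \]
Tests cost at most $2\rho$ per accurate round in expectation. Any other accurate round costs at most $4\rho$, unless its price exceeds $v$. As in Lemma~\ref{lem:level}, that happens at most $N_1+Z_1$ times. Adding the contributions proves the lemma.
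\end{proof}

\section{Proofs from Section~\ref{sec:minimax}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $s=\max\{1,d-1\}\geq d/2$ and $w=1/(2\sqrt d)$, so that $t_0\geq256R/w$. We use $s$ consecutive blocks of $t_r$ rounds each, followed by zero contexts.

The blocks can be given arbitrary values $u_1,\dots,u_s\in[\frac12,\frac12+w]$. For $d=1$, take $x=1$ and $\theta^*=u_1$. For $d\geq2$, let $e_0,\dots,e_s$ be an orthonormal basis, use the context $(e_0+e_g)/\sqrt2$ in block $g$, and take
\[ \theta^*=\frac{e_0}{\sqrt2}+\sqrt2\sum_{g=1}^s\Big(u_g-\frac12\Big)e_g. \]
Then $\|\theta^*\|^2\leq\frac12+2sw^2\leq1$.

Draw the $u_g$ independently and uniformly from $[\frac12,\frac12+\frac w2]$, and report truthfully. Fix a block, call its value $u$, and number the rounds from the start of the block. With $t_{-1}=0$, let $K_i$ count the refusals in rounds $t_{i-1}+1,\dots,t_i$. Put
\[ \Delta_i=\frac{16R}{t_i}\leq\frac w{16},\qquad S_i=\sum_{j=0}^iK_j(C+3)^{j-i}. \]

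\paragraph{Step 1: nearby refusals are necessary.} For $i\leq r$, let $E_i$ be the event that at most $C$ of the first $t_i$ prices lie in $(u,u+\Delta_i]$. We claim that $\Pr[E_i]\leq1/8$ for every fixed choice of the values.

Consider a second instance, in which this block has value $u+\Delta_i$ and the other values are unchanged. Its adversary flips the first $C$ reports in the block whose prices lie in $(u,u+\Delta_i]$. Run the seller with the same coins on both instances. On $E_i$, the runs coincide through round $t_i$ of the block. In the second instance, a price at most $u$ costs at least $\Delta_i$, and a price above $u+\Delta_i$ costs at least $\frac12\geq\Delta_i$. Since $t_i\geq2C$,
\[ R\geq\Pr[E_i]\,(t_i-C)\Delta_i\geq8R\Pr[E_i]. \]

\paragraph{Step 2: few refusals cannot come close.} For $i<r$, let $F_i$ be the event that $S_i\leq C+1$ and that one of the first $t_i$ prices lies in $(u,u+\Delta_{i+1}]$. We claim that $\Pr[F_i]\leq1/8$.

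Condition on the seller's coins and on the other values. Within the block, the seller is now a binary decision tree that does not depend on $u$. For each path $y$ of length $t_i$ we have $t_i^{S_i(y)}=\prod_{j\leq i}t_j^{K_j(y)}$. Hence
\[ \sum_y t_i^{-S_i(y)}=\prod_{j=0}^i\Big(1+\frac1{t_j}\Big)^{t_j-t_{j-1}}\leq e^{i+1}\leq t_i. \]
So at most $t_i^{C+2}$ paths have $S_i\leq C+1$.

If the run follows $y$ and $F_i$ occurs, then $u$ lies at most $\Delta_{i+1}$ below the lowest price refused along $y$. For a fixed $y$, this has probability at most $2\Delta_{i+1}/w\leq t_0/(8t_{i+1})$. A union bound gives
\[ \Pr[F_i]\leq\frac{t_i^{C+2}\,t_0}{8t_i^{C+3}}\leq\frac18. \]

\paragraph{Step 3: summation.} Outside $E_{i+1}\cup F_i$, either $S_i>C+1$ or $K_{i+1}\geq C+1$. Outside $E_0$, we have $K_0\geq C+1$. Let $K=\sum_{i\leq r}K_i$. Since $C+3\geq3$, we have $\sum_{i<r}S_i\leq\frac32K$. Therefore
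\[ \frac52\,\E K\geq\E K_0+\sum_{i<r}\E[S_i+K_{i+1}]\geq\frac34(C+1)(r+1). \]
Each refusal costs at least $\frac12$, and there are at least $d/2$ blocks. The expected regret is thus at least $\frac3{40}d(C+1)(r+1)$, and some fixed choice of values attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider any seller. If its worst-case expected regret against the informed adversary exceeds $\Psi$, there is nothing to prove. Otherwise we apply Lemma~\ref{lem:lower} with $R=\Psi$.

For $A\geq1$, the hypothesis gives $\ln D\leq\sqrt{\ln T}$. Hence
\[ \ln t_0\leq c_1\big(\sqrt{\ln T}+\ln(C+2)\big), \]
where $c_1$ is absolute and does not depend on $A$. For $A$ large enough, it follows that $t_0\leq\sqrt T\leq T/d$. Let $r$ be the largest index with $t_r\leq\sqrt T$. Then, for an absolute constant $c_2$,
\[ (C+3)^{r+1}>\frac{\ln T}{2\ln t_0}\geq\frac{\sqrt{\ln T}}{(C+3)^{c_2}}. \]
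Thus $r+1\geq\max\{1,\frac{\ln\ln T}{2\ln(C+3)}-c_2\}$, and the lemma gives $\Rin=\Omega(\Psi)$.

For the last claim, repeat one unit context whose value is $\frac12$ or $1$ with equal probability. Corrupt the first $C$ rounds and report a refusal in each. The first $\min\{C+1,T\}$ prices are then independent of the value. Every price costs at least $\frac12$ under one of the two values, so $\Rbl\geq\min\{C+1,T\}/4$.

Finally, the two adversaries coincide when $C=0$, and $\Rbl$ is nondecreasing in $C$. The first bound therefore gives $\Rbl=\Omega(d\ln\ln T)$. The hypothesis implies $T\geq C+1$, so also $\Rbl=\Omega(C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:informed}]
Take $l_j=C$ and $q_j=1$ for all $j$, so that no learner fails. Set
\[ \epsilon_1=(4D)^{-2},\qquad\alpha_j=\sqrt{\epsilon_{j-1}},\quad\epsilon_j=\epsilon_{j-1}^{C+2}\quad(j\geq2). \]
Then $J\leq2+\ln\ln T/\ln(C+2)$ and $\Reg_{J+1}\leq T\epsilon_J\leq1$.

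\paragraph{Levels $2\leq j\leq J$.} Since $\alpha_j\leq1/(4D)$, we have $\ln(2D/\alpha_j)\leq2\ln(1/\alpha_j)$ and $\ln(4/\epsilon_j)\leq(2C+5)\ln(1/\alpha_j)$. Hence
\[ \Lambda_j\leq7D(C+1)\ln(1/\alpha_j),\qquad k_j\leq14D(C+1). \]
By Lemma~\ref{lem:level},
\[ \E\Reg_j\leq k_j+C+\sqrt2\,\alpha_j^2\,(2\Lambda_j/\alpha_j+C+2)=O(D(C+1)). \]
Together these levels contribute $O(\Psi)$.

\paragraph{Level $1$, randomized.} Take $\alpha_1=D^{-1/8}/4$ and $\rho=D^{-1/4}/4$. Then $\Lambda_1=O(D(C+1)\ln D)$. It follows that $N_1\leq k_1=O(D(C+1))$ and
\[ \rho m_1=O(D^{7/8}(C+1)\ln D)=O(D(C+1)). \]
As $Z_0,Z_1\leq C$, Lemma~\ref{lem:first} gives
\[ \E\Reg_1=O(D^{5/4}\ln D+D(C+1))=O(d^{3/2}+\Psi). \]

\paragraph{Level $1$, deterministic.} Replace step 2 of Algorithm~\ref{alg:seller} by setting $b=0$ when $j=1$, and take $\alpha_1=1/4$. No randomness remains, and the analysis of the other levels is unchanged. Every round of level $1$ either gives an answer or is corrupted. Thus $\Reg_1\leq m_1+C=O((C+1)D\ln D)$.
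\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $\epsilon_1=(4D(C+1))^{-8}$ and $\lambda=\ln(1/\epsilon_1)$. Choose
\[ \alpha_1=\frac14,\qquad l_1=\lceil2\lambda\rceil,\qquad q_1=\frac1{3(C+1)},\qquad\rho=\frac1{4\sqrt{C+1}}, \]
and, for $j\geq2$,
\[ \epsilon_j=\epsilon_{j-1}^2,\qquad\alpha_j=q_j=\epsilon_{j-1}^{1/4},\qquad l_j=31. \]
Then $J=O(\ln\ln T)$.

\paragraph{Failures are rare.} A round is marked as corrupted before its coins are tossed. Given everything up to that moment, it becomes a probe of level $j$ with probability at most $q_j$, and a test with probability at most $2\rho$. Hence $\E Z_0\leq2\rho C$, and $Z_j$ is stochastically dominated by a binomial variable with parameters $(C,q_j)$. In particular $\E Z_1\leq1$, and $L_j$ fails with probability at most $(Cq_j)^{l_j+1}$.

For $j=1$, this is at most $3^{-2\lambda}\leq\epsilon_1^2$. For $j\geq2$ we have $C\leq\epsilon_{j-1}^{-1/8}$, so it is at most $\epsilon_{j-1}^{32/8}=\epsilon_j^2$. Thus
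\begin{equation}
\label{eq:fail}
\Pr[L_j\text{ fails}]\leq\epsilon_j^2\qquad(1\leq j\leq J).
\end{equation}
It follows that $\E\Reg_{J+1}\leq T\epsilon_J+T\epsilon_J^2\leq2$.

\paragraph{Levels $2\leq j\leq J$.} Here $\alpha_j\leq1/(4D)$ and $\epsilon_j=\alpha_j^8$. So $\Lambda_j=O(D\ln(1/\alpha_j))$ and $k_j=O(D)$. By Lemma~\ref{lem:level},
\[ (\E n_j^2)^{1/2}=O\big(D\alpha_j^{-2}\ln(1/\alpha_j)\big)=O(D/\epsilon_{j-1}). \]
By~\eqref{eq:fail}, the probability that $L_{j-1}$ or $L_j$ fails is at most $2\epsilon_{j-1}^2$. On that event we use $\Reg_j\leq n_j$. Lemma~\ref{lem:level} and the Cauchy--Schwarz inequality give
\[ \E\Reg_j\leq k_j+31+\epsilon_{j-1}\E n_j+\sqrt2\,\epsilon_{j-1}(\E n_j^2)^{1/2}=O(D). \]
Together these levels contribute $O(d\ln\ln T)$.

\paragraph{Level $1$.} In every run, $N_1\leq m_1=O(D\lambda^2)$. Lemma~\ref{lem:first} gives
\[ \E\Reg_1=O\big(C+D\lambda^2\sqrt{C+1}\big)=O(C+D^2\lambda^4). \]
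If $C\leq D^4$, then $\lambda=O(\ln D)$. If $C>D^4$, then $D^2\lambda^4=O(\sqrt C\ln^4C)=O(C)$. In both cases $\E\Reg_1=O(C+d^2\ln^4D)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
The upper bounds in (a) and (b) are Theorems~\ref{thm:informed} and~\ref{thm:blind}. The lower bounds follow from Theorem~\ref{thm:lower} when its hypothesis holds. Otherwise $\ln T=O(\ln(C+2))$, both rates are $O(C+1)$, and the last claim of that theorem suffices.

For the first part of (c), apply Theorem~\ref{thm:informed} with the larger budget $C'=\max\{C,\lceil(\ln T)^\gamma\rceil\}$, for which $\ln\ln T/\ln(C'+2)\leq1/\gamma$.

For the converse, use (a) to fix $c\in(0,1]$ with $\Rin\geq c\Psi$. Take $\gamma=c/(4\kappa)$ and $C=\lceil(\ln T)^\gamma\rceil$. For large $T$ we have $\ln(C+2)\leq2\gamma\ln\ln T$, so $\Rin\geq2\kappa C$. Hence $f(T)\geq\kappa C\geq(\ln T)^\gamma$.
\end{proof}

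\end{document}
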